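# Contextual Optimization with Intersecting Wasserstein Balls: Short Proofs by Varying the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, and Wang (2024) hedge against covariate shift by optimizing over the intersection of two Wasserstein balls. Their main result is a strong duality theorem for this model. We prove it with a single supporting hyperplane. The worst-case cost is jointly concave in the weights of the two centers and the two transport budgets, and its supporting affine function, evaluated at point masses, is the dual solution. The proof uses no Legendre transform, gluing of couplings, interchangeability principle, or linear programming duality. Varying the weights also shortens the proof of their statistical guarantees: one convexity argument and one Chernoff bound treat all kernels at once. The original statements need corrections in some cases. We show this by counterexample and prove the corrected statements.

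## 1. Introduction

In contextual optimization, a decision is made after observing a covariate that is informative about an uncertain outcome. Under *covariate shift*, this covariate may lie where training data are scarce. This paper gives simpler proofs for the robust approach to this problem proposed by Wang, Chen, and Wang (2024), hereafter WCW. Our Theorems 1–3 are numbered as in the revised version of their paper.

### 1.1. Background

Let $\hat\mu_1,\hat\mu_2$ be two estimates of the law $\mu_{Y|x}$ of an outcome $Y\in\mathcal Y\subseteq\mathbb R^{d_y}$ given a covariate $x\in\mathcal X\subseteq\mathbb R^{d_x}$. WCW study the distributionally robust optimization (DRO) problem

$$
\min_{z\in\mathcal Z}\ \sup_{\mu\in\mathcal A_{\rm IW}}\mathbb E_\mu[c(z,Y)],\qquad
\mathcal A_{\rm IW}=\{\mu:\ \mathcal W_p(\mu,\hat\mu_m)\le\varepsilon_m,\ m=1,2\}. \tag{IW-DRO}
$$

Their Theorem 1 converts the inner supremum into a minimization over finitely many variables, and all their reformulations rest on it. It is our primary target. We also treat their main statistical result, Theorem 2, which gives radii for which $\mathcal A_{\rm IW}$ covers $\mu_{Y|x}$. That result rests on Theorem 3, a concentration bound for the Nadaraya–Watson (NW) kernel estimator.

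### 1.2. Motivation and Contribution

WCW obtain the dual variables in two stages. Two Legendre transforms in the radii produce the multipliers of the balls. After the couplings are merged and a supremum is interchanged with an expectation, transportation duality produces the remaining variables. Those remaining variables are the sensitivities of the worst-case cost to the *weights* of the centers. If weights and radii vary together, one stage suffices.

**Strong duality.** We prove Theorem 1 for every measurable cost on every Borel support set, whenever some distribution lies strictly inside both balls. WCW assume only that the balls meet, and in that generality the identity is false (Example 1). For the remaining degenerate case, we identify the dual value exactly and prove the identity under three regularity conditions, none of which can be dropped.

**Measure concentration and coverage.** Weights bounded by $1/k$ are mixtures of uniform weights on $k$ points. This fact and one Chernoff bound replace WCW's three kernel cases and their separate numerator and denominator estimates. Like WCW, we use the Fournier–Guillin inequality for unweighted samples here. Section 3.2 states two necessary corrections to their Theorem 3.

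### 1.3. Literature Review

*Duality for Intersections.* WCW adapt the single-ball proof of Zhang et al. (2024), whose Remark 3 shows that duality can fail at radius zero. The closest proof to ours is that of Rychener et al. (2024, Theorem 2). They glue the transport plans, decompose the result over tuples of atoms, and form the Lagrangian dual of the resulting moment problem. A perturbation argument then gives equality for radii off the boundary of the feasible region. We apply perturbation directly to the original problem, which removes the intermediate problems.

Li and Wu (2026, Theorem 6) reach boundary radii by weak compactness, for upper semicontinuous costs satisfying a one-sided Lipschitz condition. Our boundary argument also uses weak compactness, with a growth bound in place of that condition. Şen et al. (2026) treat general intersections on compact supports by Sion's minimax theorem. Our weak duality step splits the cost as their dual does.

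The principles behind our proof are classical. Multipliers are supergradients of a value function (Rockafellar 1970), moment problems are dualized by testing point masses (Isii 1962, Shapiro 2001), and Kantorovich potentials are derivatives with respect to the marginals (Santambrogio 2015).

*Statistical Estimation.* Wasserstein bounds for local averaging estimators appear in Bertsimas et al. (2023), Dombry et al. (2023), and Bénézet et al. (2024). We keep the split into bias and sampling error used by Dombry et al. and WCW. Keehan et al. (2025) reduce weighted samples to unweighted ones in expectation, and obtain tails on bounded supports from McDiarmid's inequality. Our reduction is an instance of the majorization argument of Marshall and Proschan (1965); see also Bednorz and Tkocz (2018).

**Paper Outline.** Section 2 proves strong duality, and Section 3 proves the statistical guarantees. The appendix contains the statistical counterexamples and the verification for least squares.

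**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta$ for the probability simplex, $e_i$ for its vertices, and $\delta_y$ for a point mass. For $p\ge1$, let $d(y,y')=\|y-y'\|_1^p$. Then $\mathcal W_p^p(\mu,\nu)$ is the infimum of $\mathbb E[d]$ over couplings of $\mu$ and $\nu$. Besides the triangle inequality for $\mathcal W_p$, we use three standard facts.

- **(F1)** $\mathcal W_p^p$ is jointly convex, because a mixture of couplings couples the mixtures.
- **(F2)** Finitely supported laws on $\mathcal Y$ are $\mathcal W_p$-dense among laws on $\mathcal Y$ with finite $p$th moment. (Round to the nearest of the first $k$ points of a dense sequence, and use dominated convergence.)
- **(F3)** If a concave $V:\mathbb R^k\to[-\infty,\infty]$ is finite at a relative interior point $\omega_0$ of $\{V>-\infty\}$, then some affine $H\ge V$ satisfies $H(\omega_0)=V(\omega_0)$. This is the supporting hyperplane theorem (Rockafellar 1970, Theorems 7.2 and 23.4).

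## 2. IW-DRO Computation

Fix a decision $z$ and write $c(y)=c(z,y)$.

**Assumption 1 (Discrete Centers and Finite Cost).** The set $\mathcal Y$ and the function $c:\mathcal Y\to\mathbb R$ are Borel. For $m=1,2$, $\hat\mu_m=\sum_{i\in[n]}w_{m,i}\delta_{y_{m,i}}$ with $w_m\in\Delta$ and $y_{m,i}\in\mathcal Y$.

The primal value is $J_{\rm P}=\sup_{\mu\in\mathcal A_{\rm IW}}\mathbb E_\mu[c]$, taken over laws on $\mathcal Y$ for which the expectation is defined. The dual value is

$$
J_{\rm D}=\inf_{\lambda_1,\lambda_2\ge0,\ u,v\in\mathbb R^n}\ \lambda_1\varepsilon_1^p+\lambda_2\varepsilon_2^p+u^\top w_1+v^\top w_2
$$

subject to

$$
u_i+v_j+\lambda_1d(y_{1,i},y)+\lambda_2d(y_{2,j},y)\ge c(y)\qquad\forall i,j\in[n],\ y\in\mathcal Y. \tag{1}
$$

Call the problem *strictly feasible* if some $\mu$ satisfies $\mathcal W_p(\mu,\hat\mu_m)<\varepsilon_m$ for both $m$. For convex $\mathcal Y$, this holds when the radii are positive and $\mathcal W_p(\hat\mu_1,\hat\mu_2)<\varepsilon_1+\varepsilon_2$. Indeed, take the law of $(\varepsilon_2Y_1+\varepsilon_1Y_2)/(\varepsilon_1+\varepsilon_2)$ for an optimal coupling $(Y_1,Y_2)$ of the centers. For convex $\mathcal Y$, the only degenerate cases are therefore tangent balls and zero radii.

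### 2.1. Reformulation of IW-DRO

**Theorem 1 (Strong Duality).** *Under Assumption 1, $J_{\rm P}\le J_{\rm D}$. If the problem is strictly feasible, then $J_{\rm P}=J_{\rm D}$, and the primal supremum may be restricted to finitely supported laws.*

*Proof.* Given $(\lambda,u,v)$ satisfying (1), put

$$
\varphi_1(y)=\min_i\{u_i+\lambda_1d(y_{1,i},y)\},\qquad \varphi_2(y)=\min_j\{v_j+\lambda_2d(y_{2,j},y)\}.
$$

Then $c\le\varphi_1+\varphi_2$. For $\mu\in\mathcal A_{\rm IW}$, integrating $\varphi_1(y)\le u_i+\lambda_1d(y_{1,i},y)$ against couplings of $\hat\mu_1$ and $\mu$ gives $\mathbb E_\mu[\varphi_1]\le u^\top w_1+\lambda_1\varepsilon_1^p$. Adding the corresponding bound for $\varphi_2$ gives $J_{\rm P}\le J_{\rm D}$.

For the converse, assume that all weights are positive; Remark 1 removes this restriction. For $a,b\in\Delta$ and $r_1,r_2\in\mathbb R$, define

$$
V(a,b,r_1,r_2)=\sup\Big\{\mathbb E_\mu[c]:\ \mathcal W_p^p\Big(\mu,\sum_i a_i\delta_{y_{1,i}}\Big)\le r_1,\ \ \mathcal W_p^p\Big(\mu,\sum_j b_j\delta_{y_{2,j}}\Big)\le r_2\Big\},
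$$

where $\mu$ ranges over finitely supported laws on $\mathcal Y$ and $\sup\emptyset=-\infty$. By (F1), $V$ is concave. Let $\omega_0=(w_1,w_2,\varepsilon_1^p,\varepsilon_2^p)$. Since $V(\omega_0)\le J_{\rm P}$, it suffices to show $J_{\rm D}\le V(\omega_0)$, and we may assume $V(\omega_0)<\infty$.

By (F2), some finitely supported law is strictly feasible. It stays feasible when the weights and budgets change slightly, so $V>-\infty$ near $\omega_0$ in $\Delta\times\Delta\times\mathbb R^2$. Hence (F3) gives an affine $H\ge V$ with $H(\omega_0)=V(\omega_0)$. Because $\sum_i a_i=1$, we can absorb the constant term and write

$$
H(a,b,r_1,r_2)=u^\top a+v^\top b+\lambda_1r_1+\lambda_2r_2 .
$$

Here $\lambda_1,\lambda_2\ge0$, since $V$ is nondecreasing in $r_1$ and $r_2$.

Now fix $i,j,y$. The law $\delta_y$ is feasible at $\omega=(e_i,e_j,d(y_{1,i},y),d(y_{2,j},y))$, so

$$
c(y)\le V(\omega)\le H(\omega)=u_i+v_j+\lambda_1d(y_{1,i},y)+\lambda_2d(y_{2,j},y).
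$$

This is constraint (1). The objective value of $(\lambda,u,v)$ is $H(\omega_0)=V(\omega_0)$. ∎

**Remark 1 (Zero Weights).** The proof does not need the centers to have equally many atoms, so apply it after deleting those of weight zero. For each $\gamma>0$, the triangle inequality gives $C_\gamma$ such that

$$
d(y_{m,i'},y)\le(1+\gamma)\,d(y_{m,i},y)+C_\gamma\qquad\text{for all } m,i,i',y.
$$

For each deleted $i$, set $u_i=u_{i'}+\lambda_1C_\gamma$ with $i'$ a retained index. Extend $v$ likewise, and then multiply $\lambda$ by $1+\gamma$. All constraints (1) now hold, and the objective has increased by $\gamma(\lambda_1\varepsilon_1^p+\lambda_2\varepsilon_2^p)$. Let $\gamma\downarrow0$.

**Remark 2 (More Balls).** With one weight vector and one budget per ball, the same proof gives WCW's extension to any finite number of balls.

### 2.2. Degenerate Intersections

Let $J_{\rm P}^\gamma$ and $J_{\rm D}^\gamma$ be the values obtained when each $\varepsilon_m^p$ is replaced by $\varepsilon_m^p+\gamma$.

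**Proposition 1 (Duality without Strict Feasibility).** *Suppose that Assumption 1 holds and $\mathcal A_{\rm IW}\ne\emptyset$.*

*(i) $J_{\rm D}=\lim_{\gamma\downarrow0}J_{\rm P}^\gamma$. Thus $J_{\rm P}=J_{\rm D}$ if and only if $J_{\rm P}^\gamma$ is right-continuous at $\gamma=0$.*

*(ii) If $\mathcal Y$ is closed, $c$ is upper semicontinuous, and $c(y)\le C(1+\|y\|_1^p)$ for some $C$, then $J_{\rm P}=J_{\rm D}$.*

*Proof.* (i) The enlarged problem is strictly feasible, so $J_{\rm P}^\gamma=J_{\rm D}^\gamma$. Exchanging two infima gives $\inf_{\gamma>0}J_{\rm D}^\gamma=J_{\rm D}$.

(ii) By Theorem 1, we may assume that strict feasibility fails. Theorem 1 also gives finitely supported laws $\mu_k$, feasible for $\gamma=1/k$, with $\liminf_k\mathbb E_{\mu_k}[c]\ge J_{\rm D}$. Let $\xi_{m,k}$ be an optimal coupling of $\hat\mu_m$ and $\mu_k$. These couplings have bounded $p$th moments. By Prokhorov's theorem, along a subsequence they converge weakly to couplings $\xi_m$ of $\hat\mu_m$ with a common law $\mu$ on $\mathcal Y$.

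The portmanteau theorem gives $\mathbb E_{\xi_m}[d]\le\varepsilon_m^p$, so $\mu\in\mathcal A_{\rm IW}$. Since strict feasibility fails, equality holds for some $m$. For this $m$ and a large $C'$, the function $c(y)-C'd(y',y)$ is upper semicontinuous and bounded above on $\{y_{m,i}\}_i\times\mathcal Y$. The portmanteau theorem therefore gives

$$
J_{\rm D}-C'\varepsilon_m^p\le\limsup_k\mathbb E_{\xi_{m,k}}[c-C'd]\le\mathbb E_{\xi_m}[c-C'd]\le J_{\rm P}-C'\varepsilon_m^p .\qquad∎
$$

**Example 1 (Nonemptiness Is Not Enough).** Take $\mathcal Y=\mathbb R$, $p=2$, centers $\delta_{-1}$ and $\delta_1$, and unit radii. Adding the two constraints gives $\mathbb E[Y^2]\le0$, so $\mathcal A_{\rm IW}=\{\delta_0\}$. After enlargement, every symmetric law with $\mathbb E[Y^2]\le\gamma$ is feasible. Proposition 1(i) then shows:

- For $c(y)=\mathbb I_{\{y\ne0\}}$, $J_{\rm P}=0$ and $J_{\rm D}=1$.
- For $c(y)=y^4$, $J_{\rm P}=0$ and $J_{\rm D}=\infty$.

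Closedness is needed too. Take $p=1$, $\mathcal Y=\{(\pm1,0)\}\cup\{(0,s):s>0\}$, centers $\delta_{(\pm1,0)}$, and unit radii. Let $c$ be the indicator of the ray, which is continuous on $\mathcal Y$. No feasible law charges the ray, but $\delta_{(0,\gamma)}$ is feasible after enlargement. Hence $J_{\rm P}=0$ and $J_{\rm D}=1$. ∎

## 3. Statistical Guarantees of the Ambiguity Set

The cost function plays no role in this section. From here on, $c$ and $C$ denote positive constants that may change from line to line. All constants depend only on the model, and not on $x,n,h,t$, or $\alpha$.

### 3.1. Main Results

Given samples $(x_i,y_i)_{i\in[n]}$, a bandwidth $h$, and a fitted regression function $f_{\hat\theta}$, WCW use the centers

$$
\hat\mu_{\rm NP}=\sum_i w_i\delta_{y_i},\qquad
\hat\mu_{\rm P}=\frac1n\sum_i\delta_{f_{\hat\theta}(x)+y_i-f_{\hat\theta}(x_i)},
$$

where $w_i=K(\tau_i)/\sum_jK(\tau_j)$ and $\tau_i=(x-x_i)/h$. We count a vanishing denominator as a failure in every bound.

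**Assumption 2 (Data).** The $x_i$ are i.i.d., with a density $\mu_X$ that is $\Lambda$-Lipschitz on $\mathcal X$ and zero elsewhere. The outcomes are $y_i=f(x_i)+\eta_i$, where $\|f(x)-f(x')\|_1\le L\|x-x'\|_2^\beta$ for some $\beta\in(0,1]$. The $\eta_i$ are i.i.d. with law $\mu_\eta$, independent of the covariates, and $\mathbb E\exp(\|\eta_i\|_2^{p+1})<\infty$.

**Assumption 3 (Kernel).** For positive constants $r,b_r,b_R,C_K$,

$$
b_r\mathbb I_{\{\|\tau\|_2\le r\}}\le K(\tau)\le\min\{b_R,\ C_Ke^{-\|\tau\|_2}\}.
$$

**Assumption 4 (Regression).** There is a limiting parameter $\theta^*$ such that $\mathbb P(\sup_{\mathcal X}\|f_{\hat\theta}-f_{\theta^*}\|_1>s)\le Ce^{-cns^2}$ for $s\in(0,1]$. We put $\epsilon_{\rm apx}=2\sup_{\mathcal X}\|f-f_{\theta^*}\|_1$.

WCW refer to the literature for conditions on the regression and work out the least squares case. Assumption 4 makes the requirement explicit, and Appendix B verifies it for least squares.

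Fix $\kappa\in(0,1]$. Call $(x,h)$ *admissible* if $\mu_X(x)>0$, $2\Lambda rh\le\mu_X(x)$, and $\mathcal X$ contains at least a fraction $\kappa$ of the volume of the ball $B(x,rh)$. WCW's proof takes this whole ball to lie in $\mathcal X$. Let $D=\max\{2p,d_y\}$ if $d_y\ne2p$, and fix any $D>2p$ otherwise.

**Theorem 2 (Coverage).** *Let Assumptions 2–4 hold. For $\alpha\in(0,1)$, put $\ell=\log(e/\alpha)$ and $h=(n\mu_X(x))^{-1/(\beta D+d_x)}$. There is a constant $C_*$ such that the radii*

$$
\varepsilon_{\rm NP}=C_*(L+\ell^{1/D})\,(n\mu_X(x))^{-\frac{\beta}{\beta D+d_x}},\qquad
\varepsilon_{\rm P}=C_*(\ell/n)^{1/D}+\epsilon_{\rm apx}
$$

*give $\mathbb P(\mu_{Y|x}\in\mathcal A_{\rm IW})\ge1-\alpha$ whenever $(x,h)$ is admissible and $\min\{n,\ n\mu_X(x)h^{d_x}\}\ge C_*\ell$.*

These conditions hold for all large $n$ at each interior point of positive density. WCW measure the shift by the test-to-training density ratio $\rho_x$ and take $\rho_x=\Theta(1/\mu_X(x))$. The radii then have their stated form, $\Theta((\rho_x/n)^{r_{\rm NP}})$ and $\Theta(n^{-r_{\rm P}})+\epsilon_{\rm apx}$.

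For $p=1$, our exponents are the ones they derive, except that at $d_y=2$ we account for a logarithm that they drop. For $p>1$, the exponents reflect the first correction below.

### 3.2. Measure Concentration of the Nonparametric Estimator

For $t\in(0,1]$, define

$$
g(t)=\begin{cases}t^2,&p>d_y/2,\\ (t/\log(2+1/t))^2,&p=d_y/2,\\ t^{d_y/p},&p<d_y/2,\end{cases}
$$

and put $g(t)=t$ for $t>1$. Then $g(t)/t$ is nondecreasing on $(0,\infty)$. On $(0,1]$ we have $g(t)\le t^2$, $g(t/2)\ge c\,g(t)$, and $g(t^p)\ge c\,t^D$.

**Theorem 3 (Concentration of the NW Estimator).** *Under Assumptions 2 and 3, there are constants $C_0,C_1,C_2>0$ such that, for all $n$, all admissible $(x,h)$, and all $t\in(0,1]$,*

$$
\mathbb P\big(\mathcal W_p(\mu_{Y|x},\hat\mu_{\rm NP})>t^{1/p}+C_0Lh^\beta\big)\le C_1\exp\big(-C_2\,n\mu_X(x)h^{d_x}g(t)\big).
$$

This corrects WCW's statement in two places, and Appendix A gives a counterexample to the original in each.

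1. They write $t$ in place of $t^{1/p}$. The two agree for $p=1$.
2. For $h=C_hn^{-\psi}$, our bandwidth condition reads $n\ge C\mu_X(x)^{-1/\psi}$, whereas their exponent is $-1/(\psi d_x)$. The two agree for $d_x=1$.

For $a\in\Delta$, write $T(a)=\mathcal W_p^p(\mu_\eta,\sum_ia_i\delta_{\eta_i})$. Let $T_k$ be this quantity for uniform weights on $k$ samples. Fournier and Guillin (2015, Theorem 2) prove the following: if $\mathbb E\exp(\gamma\|\eta\|_2^{p'})<\infty$ for some $\gamma>0$ and $p'>p$, then

$$
\mathbb P(T_k\ge v)\le Ce^{-ck\,g(v)}\qquad\text{for all }k\ge1,\ v>0. \tag{2}
$$

For $v>1$, they have the stronger exponent $v^{p'/p}$. They use the Euclidean cost, and applying their result to $\sqrt{d_y}\,\eta$ gives (2) for ours.

**Lemma 1 (From Uniform to Arbitrary Weights).** *For deterministic $w\in\Delta$ and $t\in(0,1]$, $\mathbb P(T(w)>t)\le C\exp(-c\,g(t)/\|w\|_\infty)$.*

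*Proof.* Put $k=\lfloor1/\|w\|_\infty\rfloor\ge1/(2\|w\|_\infty)$ and $s=t/2$. The polytope $\{a\in\Delta:\|a\|_\infty\le1/k\}$ contains $w$. Its vertices are the uniform weights on $k$ indices, since any other point has two coordinates in $(0,1/k)$ that can be perturbed in opposite directions.

By (F1), $a\mapsto\mathbb E(T(a)-s)_+$ is convex, so it is largest at a vertex. Take $c,C$ from (2), and put $\sigma=ck\,g(s)$. Since $g(v)\ge g(s)v/s$ for $v\ge s$,

$$
\mathbb P(T(w)>2s)\le\frac{\mathbb E(T(w)-s)_+}{s}\le\frac{\mathbb E(T_k-s)_+}{s}\le\frac Cs\int_s^\infty e^{-\sigma v/s}\,dv=\frac{Ce^{-\sigma}}{\sigma}.
$$

If $\sigma\ge1$, this is at most $Ce^{-\sigma}$. If $\sigma<1$, every probability is at most $e^{1-\sigma}$. Finally, $\sigma$ is at least a constant multiple of $g(t)/\|w\|_\infty$. ∎

*Proof of Theorem 3.* Put $q=\mu_X(x)h^{d_x}$ and $N=nq$. By admissibility, the density $h^{d_x}\mu_X(x-h\tau)$ of $\tau_i$ is at most $q(1+\|\tau\|_2/(2r))$ everywhere. It is at least $q/2$ on a fraction $\kappa$ of the ball $\{\|\tau\|_2\le r\}$. Assumption 3 therefore gives $\mathbb E K(\tau_i)\ge cq$ and $\mathbb E[K(\tau_i)\|\tau_i\|_2^{\beta p}]\le Cq$. Choose a constant $A$ so large that

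$$
Z_i=K(\tau_i)\big(A-\|\tau_i\|_2^{\beta p}\big)\quad\text{satisfies}\quad\mathbb EZ_i\ge2q .
$$

The decay of $K$ and the same density bound give a constant $B$ with $|Z_i|\le B$ and $\mathbb EZ_i^2\le Bq$. Take $s=1/(2B)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{-sZ_i}\le1-3sq/2$. Markov's inequality gives

$$
\mathbb P\Big(\sum_iZ_i<N\Big)\le e^{sN}e^{-3sN/2}=e^{-N/(4B)}. \tag{3}
$$

On the event $\{\sum_iZ_i\ge N\}$, we have $\sum_iK(\tau_i)\ge N/A$ and

$$
\|w\|_\infty\le\frac{Ab_R}{N},\qquad\sum_iw_i\|\tau_i\|_2^{\beta p}\le A .
$$

Moving each atom $y_i=f(x_i)+\eta_i$ to $f(x)+\eta_i$ then shows that

$$
\mathcal W_p(\mu_{Y|x},\hat\mu_{\rm NP})\le T(w)^{1/p}+\Big(\sum_iw_i\|f(x)-f(x_i)\|_1^p\Big)^{1/p}\le T(w)^{1/p}+A^{1/p}Lh^\beta .
$$

The event and the weights depend only on the covariates, so Lemma 1 applies conditionally on them. With $C_0=A^{1/p}$, the failure probability is at most $e^{-N/(4B)}+Ce^{-cNg(t)}$ by (3). The claim follows because $g(t)\le1$. ∎

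### 3.3. Measure Concentration of the Parametric Estimator

**Proposition 2 (Concentration of the Residual Estimator).** *Under Assumptions 2 and 4, for $x\in\mathcal X$ and $t\in(0,1]$,*

$$
\mathbb P\big(\mathcal W_p(\mu_{Y|x},\hat\mu_{\rm P})>3t^{1/p}+\epsilon_{\rm apx}\big)\le Ce^{-cn\,g(t)}.
$$

*Proof.* We use the residual coupling of Kannan et al. (2023). The $i$th atom of $\hat\mu_{\rm P}$ differs from $f(x)+\eta_i$ by $(f_{\hat\theta}-f)(x)-(f_{\hat\theta}-f)(x_i)$. Hence

$$
\mathcal W_p(\mu_{Y|x},\hat\mu_{\rm P})\le T_n^{1/p}+2\sup_{\mathcal X}\|f_{\hat\theta}-f_{\theta^*}\|_1+\epsilon_{\rm apx}.
$$

Apply (2) with $v=t$ and Assumption 4 with $s=t^{1/p}$, noting that $s^2\ge t^2\ge g(t)$. ∎

*Proof of Theorem 2.* The bandwidth gives $N=n\mu_X(x)h^{d_x}=h^{-\beta D}$. Apply Theorem 3 with $t^{1/p}=(C\ell/N)^{1/D}=(C\ell)^{1/D}h^\beta$, and Proposition 2 with $t^{1/p}=(C\ell/n)^{1/D}$. Since $g(s^p)\ge cs^D$, a large $C$ makes each failure probability at most $\alpha/2$. A large $C_*$ then ensures that both values of $t$ are at most one and that the stated radii exceed the two thresholds. A union bound completes the proof. ∎

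## 4. Conclusion and Future Research

Both the duality theory and the statistical analysis of IW-DRO become short once the weights of the centers are treated as variables. Concavity in the weights produces the dual solution, and convexity in the weights reduces kernel estimates to uniform samples. The second argument relies on identically distributed noise. A natural next step is to find an equally short argument when the noise depends on the covariate.

## Appendix A. Necessity of the Corrections in Theorem 3

Take $d_y=1$, $f=0$, $L=\beta=1$, $K(\tau)=\mathbb I_{\{\|\tau\|_2\le1\}}$, and $\eta$ uniform on $\{-1,1\}$. Suppose $M\ge1$ samples fall in the kernel window, and let $\bar\eta$ be their mean noise. Then

$$
\mathcal W_p^p(\mu_{Y|x},\hat\mu_{\rm NP})=2^{p-1}|\bar\eta|.
$$

By the central limit theorem, the distance has exact order $M^{-1/(2p)}$ in probability as $M\to\infty$. WCW's statement would make it $O_{\mathbb P}(N^{-1/2}+h)$, where $N=n\mu_X(x)h^{d_x}$.

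*The power of $t$.* Let $p>1$ and $d_x=1$. Fix an interior point of positive density, and take $h\asymp n^{-1/3}$. Then $M\asymp N\asymp n^{2/3}$ with probability tending to one. The distance has order $n^{-1/(3p)}$, which is not $O(n^{-1/3})$.

*The sample size.* Let $p=1$, $d_x=2$, and $\psi=1/7$. Take the Lipschitz density proportional to $\sum_{k\ge1}(2^{-k}-\|x-x^{(k)}\|_2)_+$, where $x^{(k)}=(3k,0)$. At $x=x^{(k)}$, write $m=2^{-k}$ and choose the smallest $n$ that WCW allow. Then $n\asymp m^{-7/2}$, $h\asymp m^{1/2}$, and $N\asymp m^{-3/2}$.

For large $k$, the window contains the $k$th bump and meets no other. Hence $M\asymp nm^3\asymp m^{-1/2}$ with probability tending to one. The distance has order $m^{1/4}$, which is not $O(m^{3/4}+m^{1/2})$.

## Appendix B. Assumption 4 for Least Squares

Let Assumption 2 hold, let $\mathcal X$ be bounded, and let $\Sigma=\mathbb E[x_ix_i^\top]$ be nonsingular. Take $f_\theta(x)=\theta^\top x$, with population and sample least squares solutions $\theta^*$ and $\hat\theta$. Put

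$$
\hat\Sigma=\frac1n\sum_ix_ix_i^\top,\qquad G=\frac1n\sum_ix_i(y_i-\theta^{*\top}x_i)^\top .
$$

The normal equations give $\mathbb EG=0$ and $\hat\Sigma(\hat\theta-\theta^*)=G$. Both $x_i$ and $f(x_i)$ are bounded, and $\eta_i$ is sub-Gaussian because $p+1\ge2$. Each entry of $G$ and of $\hat\Sigma-\Sigma$ is therefore an average of i.i.d. centered sub-Gaussian variables.

Fix $c'>0$ and let $s\in(0,1]$. By Hoeffding's inequality and a union bound over entries, both matrices have operator norm at most $c's$, except with probability at most $Ce^{-cns^2}$. For a small enough constant $c'$, these bounds imply $\hat\Sigma\succeq\Sigma/2$ and then $\sup_{x\in\mathcal X}\|(\hat\theta-\theta^*)^\top x\|_1\le s$. ∎
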